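# A Bochner Theorem for Random Wavelet Features: Exact and Sparse Representation of Non-Stationary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features can approximate a prescribed stationary kernel because Bochner's theorem supplies the sampling distribution. Random wavelet features (RWF) were proposed as their non-stationary counterpart, but they have no such theorem. A sampling distribution defines a kernel, and it has not been known which kernels arise in this way. We prove a representation theorem with necessary and sufficient conditions. A coercive kernel is an exact non-negative mixture of the dilates and translates of one fixed dictionary of compactly supported functions, with bounds uniform over scales, if and only if it satisfies pointwise estimates of Calderón–Zygmund type. The class includes Matérn kernels whose amplitude, anisotropy and smoothness all vary in space. After one zero coordinate is appended to the inputs, a single mother wavelet represents every kernel in the class. Sampling the representation gives a $(1\pm\epsilon)$ spectral approximation on any $n$ inputs in a compact set, with $O(\log^2 n)$ active features per input at fixed accuracy and noise level.

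## 1 Introduction

Spatial fields and physical signals often change their correlation length, orientation and roughness from place to place. Gaussian process (GP) models describe this through non-stationary kernels. Using such a kernel on a large dataset requires an approximation that is cheap and that preserves the model.

For stationary kernels, random Fourier features (RFF) provide a general method (Rahimi and Recht, 2007). The dictionary of sinusoids is the same for all kernels, and only the sampling distribution changes. Kumar and Chakraborty (2026) introduced RWF, which replace sinusoids by randomly scaled and shifted wavelets. They show that a non-negative density on scales and shifts yields a positive definite kernel, and they study its Monte Carlo approximation. This corresponds to the easy direction of Bochner's theorem. To approximate a *given* kernel, one needs the converse.

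In this work we prove the converse. Expanding a kernel in localized functions with signed weights is classical. The difficulty is to obtain non-negative weights, compact supports and exact equality together, with bounds that hold uniformly over all scales.

We make three contributions.

1. We characterize the coercive kernels that have such a representation, using a dictionary that depends only on the input dimension (Theorem 4.1). A universal mother wavelet and a criterion for finite range decomposition follow.
2. We derive a sparse feature map with a relative spectral guarantee on arbitrary inputs. Its size is within logarithmic factors of a numerical rank of the kernel matrix (Theorem 4.4).
3. We show that coercivity cannot be dropped, and that no finite family of mother wavelets on $\mathbb R^d$, $d\ge2$, suffices, even up to a constant factor (Proposition 4.5).

### 1.1 Related Work

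**Random features.** Spectral guarantees for leverage-weighted features were developed by Bach (2017) and Avron et al. (2017), and our concentration step follows that approach. Two-frequency extensions of RFF (Samo and Roberts, 2015; Ton et al., 2018) define valid non-stationary kernels, but they are generally biased for a prescribed one. Jawaid et al. (2026) discuss this bias and give a consistent grid method for one-dimensional harmonizable kernels. All of these Fourier features have global support. Convolution models (Paciorek and Schervish, 2006; Stein, 2005) come with their own features, which depend on the model.

**Multiscale expansions.** Wavelet-type expansions are known for elliptic Gaussian fields (Benassi et al., 1997) and stationary Matérn fields (Bachmayr et al., 2018). Schäfer et al. (2021) use multiscale conditioning to obtain approximately sparse factors of elliptic Green's functions. In these constructions the basis depends on the kernel and generally has tails. Broukal et al. (2026) use wavelet compression to sample deep GPs. Our representation is exact, uses a fixed dictionary, and assumes no differential equation or generative model.

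**Finite range decompositions.** Decompositions into positive kernels of finite range are known for classes of radial functions (Hainzl and Seiringer, 2002) and for Green's functions (Brydges and Talarczyk, 2006; Bauerschmidt, 2013). Bauerschmidt (2013, §1.2) records the characterization of decomposable forms as an open problem. Corollary 4.3 settles the case of smooth decompositions of continuous coercive kernels on bounded sets. Setting aside a multiple of a reference covariance, as we do, is a device also used by Buchholz (2018).

## 2 Preliminaries and Background

### 2.1 Kernels and Wavelet Features

A *kernel* is a continuous symmetric real function on $\mathbb R^d\times\mathbb R^d$. For a compactly supported finite signed measure $u$, put $k[u]=\iint k\,du\,du$. We write $k\succeq k'$ on a set if $k[u]\ge k'[u]$ for every $u$ supported there. Positive definite means $k\succeq0$.

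The RWF kernel of Kumar and Chakraborty (2026) is
$$
k(x,y)=\int_0^\infty\!\!\int\psi_{s,t}(x)\psi_{s,t}(y)\,p(s,t)\,dt\,ds,\qquad \psi_{s,t}(x)=s^{-d/2}\psi\Big(\frac{x-t}{s}\Big).\tag{2.1}
$$
We move the normalization into the measure. For $\theta=(s,t)$, write
$$
d\theta=s^{-d-1}ds\,dt,\qquad \phi_\theta(x)=\phi\Big(\frac{x-t}s\Big),\qquad G_\theta(x,y)=G\Big(\frac{x-t}s,\frac{y-t}s\Big).
$$

Let $B_r$ be the closed ball of radius $r$ about the origin. Fix a smooth radial function $\chi$ supported in $B_1$, with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Let $h_\kappa$, $\kappa\in\mathbb N_0^d$, be the orthonormal Hermite functions, and put $g_\kappa=\chi h_\kappa$.

### 2.2 Regular and Coercive Kernels

A profile describes the variance that a process carries at scale $s$ near the location $t$.

**Definition 2.1.** A *profile* is a measurable function $w(s,t)>0$, equal to $1$ for $s\ge1$, such that for some $0<a\le b$ and some $C$,
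$$
C^{-1}\Big(\frac{s'}s\Big)^b\le\frac{w(s',t)}{w(s,t)}\le C\Big(\frac{s'}s\Big)^a\quad(s'\le s\le1),\qquad w(s,t')\le Cw(s,t)\quad(|t-t'|\le s).
$$

The main example is $w=\min(s,1)^{2\nu(t)}$, where the local smoothness $\nu$ is Lipschitz and bounded away from $0$ and $\infty$. Passing through the scale $s+|t-t'|$ gives
$$
w(s,t)\le C\Big(\frac{s+|t-t'|}{s'}\Big)^b w(s',t')\qquad(s'\le s).\tag{2.2}
$$

Fix a profile and an integer $m>b$. For $N\ge m$, let $\|k\|_N$ be the infimum of all $A$ such that $|k|\le A$ and the following two conditions hold.

- **(R1)** For every $x$ and $s>0$, some polynomial $P$ of degree less than $m$ on $\mathbb R^{2d}$ satisfies $|k-P|\le A\,w(s,x)$ on the ball of radius $s$ about $(x,x)$.
- **(R2)** Off the diagonal $k$ is $C^N$, and with $\rho=\min(|x-y|,1)$,
$$|\partial^\alpha k(x,y)|\le A\,w(\rho,x)\,\rho^{-|\alpha|}\qquad(m\le|\alpha|\le N).$$

Let $\mathcal S$ be the space of kernels for which every $\|k\|_N$ is finite. Define the reference kernel
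$$
k_w=\int_{s\le1}w(\theta)\,(g_0\otimes g_0)_\theta\,d\theta .
$$

**Definition 2.2.** A kernel $k$ is *regular* if $(\zeta\otimes\zeta)k\in\mathcal S$ for every $\zeta\in C_c^\infty(\mathbb R^d)$. It is *coercive* if on each bounded set $k\succeq c\,k_w$ for some $c>0$.

For constant $\nu$ these conditions are familiar. Condition (R1) is Hölder–Zygmund smoothness of order $2\nu$ at the diagonal. Condition (R2) is the asymptotic smoothness used for hierarchical matrices. The spectral density of $k_w$ is then comparable to $(1+|\xi|)^{-2\nu-d}$, so coercivity means that $k$ locally dominates a multiple of the Matérn kernel of smoothness $\nu$. We do not require $k$ to become approximately stationary at small scales.

## 3 Proposed Methodology

### 3.1 A Universal Dictionary

Enumerate the nonzero finite integer combinations of the $g_\kappa$ as $\phi^0=g_0,\phi^1,\phi^2,\dots$. Like the Mexican hat, each shape is a polynomial times a Gaussian, here cut off to the unit ball. The list depends on neither the kernel nor the profile.

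**Definition 3.1.** Measurable functions $p_i(\theta)\ge0$ are *admissible* if they all vanish for $s>S$, for some $S\ge1$, and $\bar p_i=\sup_\theta p_i(\theta)$ satisfies
$$
\sum_i\bar p_i\,\|\phi^i\|_{C^r}^2<\infty\qquad\text{for every }r.
$$
We write $\mathcal C$ for the convex cone of kernels
$$
\sum_i\int\phi^i_\theta(x)\,\phi^i_\theta(y)\;p_i(\theta)\,w(\theta)\,d\theta\qquad\text{with }(p_i)\text{ admissible}.\tag{3.1}
$$

Admissibility says that complicated shapes are rare, uniformly over scales and locations. This uniformity is what makes sampling efficient.

### 3.2 Sampling Strategy

Fix an integer $n_0>b+d$ and put $r_0=4n_0$. Let $\pi$ be the probability distribution with $\pi_i\propto\bar p_i\|\phi^i\|^2_{C^{r_0}}$. The constants $c_0$ and $C_0$ below come from Theorem 4.4.

**Algorithm 1 (Sparse RWF for a prescribed kernel).**

1. **Input:** admissible densities $(p_i)$, training and test inputs $x_1,\dots,x_n$, noise variance $\sigma^2>0$, and $\epsilon,\delta\in(0,\frac12)$.
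2. Set $\tau=c_0\epsilon\sigma^2$ and $q=C_0\epsilon^{-2}\log(2n/\delta)$.
3. Let $n(\theta)$ be the number of inputs within distance $3s$ of $t$. Set
$$\Omega=\{\theta:\ s\le S,\ w(\theta)n(\theta)\ge\tau\},\qquad |\Omega|=\int_\Omega d\theta,\qquad D=\lceil q|\Omega|\rceil .$$
4. Draw $D$ independent pairs $(i,\theta)$ from $\pi\otimes(1_\Omega\,d\theta/|\Omega|)$. Each pair gives the feature
$$x\mapsto\Big(\frac{|\Omega|\,p_i(\theta)w(\theta)}{D\,\pi_i}\Big)^{1/2}\phi^i_\theta(x).$$
5. **Output:** the feature matrix $Z\in\mathbb R^{n\times D}$.

### 3.3 Practical Considerations

The sampler uses the data only through counts of points in balls, so it needs no leverage scores. Regression then proceeds with the usual Bayesian linear model in $Z$.

The densities $p_i$ depend on the kernel and the domain, but not on the data. They generally have no closed form, and we do not bound the cost of computing them. Our constants depend on $d$, so the results concern fixed input dimension.

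## 4 Theoretical Analysis

### 4.1 Exact Representation

**Theorem 4.1 (Bochner theorem for wavelet features).** *For any profile $w$ and any kernel $k$, the following are equivalent.*

1. *The kernel $k$ is regular and coercive.*
2. *For every compact $\mathcal M\subset\mathbb R^d$, $k$ equals a kernel of the form (3.1) on $\mathcal M\times\mathcal M$, with $p_0$ bounded below by a positive constant on $\{s\le1\}$.*

*In particular, a regular kernel $k$ is positive definite if and only if $k+\epsilon k_w$ satisfies statement 2 for every $\epsilon>0$.*

(Proof in Appendix A.)

The proof has two main steps. Conditioning the process on its *finer* wavelet coefficients shows that $k$ can be approximated from $\mathcal C$ in each norm $\|\cdot\|_N$. Averaging over rotations, scales and shifts then shows that $\mathcal C$ has an interior point for one of these norms. A small multiple of that interior point absorbs the approximation error exactly.

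**Corollary 4.2 (One mother wavelet).** *There is $\Psi\in C_c^\infty(\mathbb R^{d+1})$, with zero mean and unit $L^2$ norm, with the following property. For every profile, every regular coercive $k$ and every compact $\mathcal M$, some measurable $p\ge0$ satisfies*
$$
k(x,y)=\int_0^\infty\!\!\int_{\mathbb R^{d+1}}\Psi_{s,t}(x,0)\,\Psi_{s,t}(y,0)\,p(s,t)\,dt\,ds\qquad(x,y\in\mathcal M).
$$

This is (2.1) applied to padded inputs. The additional shift coordinate selects the shape. The function $p$ need not be integrable, so sampling uses importance weights, as in Algorithm 1.

**Corollary 4.3 (Finite range decomposition).** *A coercive kernel is regular if and only if, on each compact set, it equals $\sum_{j\ge0}k_j$, where each $k_j$ is smooth and positive definite, vanishes for $|x-y|\ge C2^{-j}$, and satisfies*
$$|\partial^\alpha k_j(x,y)|\le C_\alpha\,w(2^{-j},x)\,2^{j|\alpha|}\qquad\text{for all }\alpha.$$

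(Proofs in Appendix A.5.)

### 4.2 Spectral Approximation and Sample Complexity

Let $K$ be the Gram matrix of the inputs, and let $\operatorname{rank}_\lambda(K)$ be the number of its eigenvalues that are at least $\lambda$. Put $\ell=\log\big(2+n/(\epsilon\sigma^2)\big)$.

**Theorem 4.4.** *Let $k$ be regular and coercive, let $\mathcal M$ be compact, and take $(p_i)$ from Theorem 4.1. There are positive constants $c_0,C_0,c,C$, independent of the inputs and of $n,\sigma,\epsilon,\delta$, such that Algorithm 1 has the following properties for all $x_1,\dots,x_n\in\mathcal M$.*

*(a) With probability at least $1-\delta$,*
$$(1-\epsilon)(K+\sigma^2I)\preceq ZZ^\top+\sigma^2I\preceq(1+\epsilon)(K+\sigma^2I).$$

*(b) At each point, the expected number of nonzero features is at most $C\epsilon^{-2}\ell\log(2n/\delta)$.*

*(c) The total number of features satisfies $D\le C\epsilon^{-2}\ell\log(2n/\delta)\,\operatorname{rank}_{c\epsilon\sigma^2}(K)$.*

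(Proof in Appendix B.)

For comparison, restrict the left inequality in (a) to $\ker Z^\top$. This shows that any feature matrix satisfying (a) has at least $\operatorname{rank}_{2\epsilon\sigma^2}(K)$ columns. At fixed $\epsilon$, part (c) is therefore optimal on every input set, up to logarithms and a constant in the eigenvalue threshold.

### 4.3 Limits of the Representation

**Proposition 4.5.**

*(a) Let $d\ge2$, let $\psi^1,\dots,\psi^I$ be nonzero real Schwartz functions on $\mathbb R^d$, and let $\Lambda\ge1$. There is an invertible matrix $A$ such that $k=e^{-|A(x-y)|}$ satisfies $\Lambda^{-1}k\preceq k'\preceq\Lambda k$ on no ball, for any*
$$k'=\sum_{i\le I}\int\psi^i_{s,t}\otimes\psi^i_{s,t}\,d\mu_i(s,t)$$
*with finite measures $\mu_i\ge0$.*

*(b) Some regular positive definite kernel agrees on $B_1$ with no member of $\mathcal C$.*

*(c) Some regular coercive kernel has no admissible representation on $B_1$ by any sequence of smooth shapes that are supported in $B_1$ and have zero mean on $\mathbb R^d$.*

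(Proof in Appendix C.)

Part (a) applies to the Mexican hat and Morlet constructions. Part (c) explains why our dictionary contains shapes with nonzero mean, although $\Psi$ itself has zero mean.

## 5 Examples

**Proposition 5.1.** *The following kernels are regular and coercive.*

*(a) The non-stationary Matérn kernel of Paciorek and Schervish (2006) and Stein (2005),*
$$
k(x,y)=v(x)v(y)\,(\det\bar\Sigma)^{-1/2}\,r^{\bar\nu}\mathrm K_{\bar\nu}(r),\qquad r^2=(x-y)^\top\bar\Sigma^{-1}(x-y).
$$
*Here $\mathrm K_\nu$ is the modified Bessel function, $\bar\Sigma=\frac12(\Sigma(x)+\Sigma(y))$ and $\bar\nu=\frac12(\nu(x)+\nu(y))$. The matrices $\Sigma(x)$ are positive definite, and $\log v$, $\log\nu$, $\Sigma$, $\Sigma^{-1}$ are bounded with all their derivatives. The profile is $\min(s,1)^{2\nu(t)}$.*

*(b) Any kernel $\int e^{i\xi\cdot(x-y)}\mathfrak a(x,\xi)\,d\xi$ that locally dominates a multiple of the Matérn kernel of smoothness $\nu$ and satisfies*
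$$|\partial_x^\alpha\partial_\xi^{\alpha'}\mathfrak a|\le C_{\alpha,\alpha'}(1+|\xi|)^{-2\nu-d+|\alpha|-|\alpha'|}.$$

*(c) Finite sums of regular coercive kernels, possibly with different profiles, and their warps $k(Tx,Ty)$. Here $T$ is a diffeomorphism, and all derivatives of positive order of $T$ and $T^{-1}$ are bounded.*

(Proof in Appendix D.)

## 6 Conclusion

Regular coercive kernels have exact positive representations in one localized dictionary, just as stationary kernels do in the Fourier dictionary. RWF can therefore approximate a prescribed non-stationary model with sparse features and relative spectral error. Efficient computation of the densities, and a characterization that covers non-coercive kernels, remain open.

## A Proof of Theorem 4.1

Constants may depend on $d$, the profile, the kernel, the compact set and the orders of differentiation. They never depend on the scale or location under consideration. In Lemmas A.1, A.2, A.6 and A.7 they are also independent of the kernel.

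Write $w_j(x)=w(2^{-j},x)$. Fix $R_0\ge\max(1,\operatorname{diam}\mathcal M)$ and put $S_0=8R_0$. We write $k\equiv k'$ if the two kernels agree whenever $|x-y|\le R_0$.

### A.1 Signed Expansions

Call symmetric $C^N$ functions $e_0,e_1,\dots$ *$N$-layers with constant $A$* if
$$
|\partial^\alpha e_j(x,y)|\le A\,w_j(x)\,2^{j|\alpha|}(1+2^j|x-y|)^{-N}\qquad(|\alpha|\le N).
$$
Multiplication by $\zeta\otimes\zeta$, with $\zeta\in C_c^\infty$, changes only the constant.

**Lemma A.1.** *For $N\ge m$, such layers satisfy $\|\sum_je_j\|_N\le C_NA$. In particular, for a measurable family of symmetric functions $H^\theta$ supported in $B_1\times B_1$,*
$$
\Big\|\int_{s\le S}w(\theta)H^\theta_\theta\,d\theta\Big\|_N\le C_{N,S}\sup_\theta\|H^\theta\|_{C^N}.\tag{A.1}
$$

*Proof.* The sum is bounded because $\sum_jw_j\le C$. This also gives (R1) for $s\ge1$, with $P=0$.

For $s<1$, consider the ball of radius $s$ about $(x,x)$. A layer with $2^js>1$ is at most $CAw(s,x)(2^js)^{-a}$ there. A layer with $2^js\le1$ differs from its Taylor polynomial of degree $m-1$ by at most $CAw(s,x)(2^js)^{m-b}$. Both bounds sum geometrically, which proves (R1).

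For (R2), the term $\partial^\alpha e_j$ is at most $CAw(\rho,x)\rho^{-|\alpha|}$ times $(2^j\rho)^{|\alpha|-b}$ if $2^j\rho\le1$, and times $(2^j\rho)^{-a}$ otherwise. These bounds also sum geometrically, since $|\alpha|\ge m>b$.

To obtain (A.1), split the integral into the ranges $s>\frac12$ and $2^{-j-1}<s\le2^{-j}$, $j\ge1$. The pieces are $N$-layers. ∎

Fix a smooth even function $\beta$ supported in $B_{1/2}$, positive in the interior, with $\int\beta^2=1$. Then $\Phi=\beta*\beta$ is positive on $B_{1/2}$, $\Phi(0)=1$, and
$$
\int\beta_\theta(x)\beta_\theta(y)\,s^{-d}dt=\Phi\big((x-y)/s\big).\tag{A.2}
$$

**Lemma A.2.** *Every $e\in\mathcal S$ satisfies $e\equiv\int_{s\le S_0}w(\theta)H^\theta_\theta\,d\theta$ for a measurable family of symmetric $H^\theta$ supported in $B_{1/2}\times B_{1/2}$, with $\|H^\theta\|_{C^N}\le C_N\|e\|_N$ for all $N\ge m$.*

*Proof.* Choose a smooth $\varphi$ supported in the unit ball of $\mathbb R^{2d}$, symmetric in $(x,y)$, such that $\varphi*P=P$ for all polynomials of degree less than $m$. Put $\varphi_j=2^{2dj}\varphi(2^j\cdot)$ and $\chi_j=\chi(2^j(x-y))$. The functions
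$$e^{(j)}=(1-\chi_j)e+\chi_j\,(\varphi_j*e)$$
are smooth and converge pointwise to $e$. Set $e_0=\chi\big((x-y)/(2R_0)\big)e^{(0)}$, and for $j\ge1$ set
$$
e_j=e^{(j)}-e^{(j-1)}=\chi_j(\varphi_j*e)-\chi_{j-1}(\varphi_{j-1}*e)+(\chi_{j-1}-\chi_j)e .
$$
Then $e\equiv\sum_je_j$, and $e_j$ is supported in $|x-y|\le2R_02^{-j}$. We claim that
$$|\partial^\alpha e_j(x,y)|\le C_N\|e\|_N\,w_j(x)2^{j|\alpha|}\qquad(|\alpha|\le N).\tag{A.3}$$

For $j\ge1$, the formula for $e_j$ is unchanged if $e$ is replaced by $e-P$. Take $P$ from (R1) at $x$, with radius $8\cdot2^{-j}$. The two convolution terms then satisfy (A.3).

The last term is supported at distance at least $c2^{-j}$ from the diagonal. On a ball of radius $2^{-j-3}$ about a point of that support, (R1) bounds $e-P$, and (R2) bounds its derivatives of orders $m$ to $N$. The interpolation inequality for derivatives on a ball bounds the intermediate orders. The same argument with $P=0$ handles $e_0$.

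For $S_02^{-j-1}<s\le S_02^{-j}$, define
$$
H^\theta(x,y)=\frac{\beta(x)\beta(y)\,e_j(t+sx,t+sy)}{w(\theta)\,\Phi(x-y)\log2}.
$$
The numerator is supported in $|x-y|\le\frac12$, and we set $H^\theta=0$ elsewhere. The norm bounds follow from (A.3). By (A.2), the integral of $wH^\theta_\theta$ over this range of $s$ equals $e_j$. ∎

We will expand such functions in the dictionary. For $H\in C^{2r}$ supported in $B_{1/2}\times B_{1/2}$, put $c_{\kappa\kappa'}=\langle H,h_\kappa\otimes h_{\kappa'}\rangle$. Then
$$
|c_{\kappa\kappa'}|\le C_r\|H\|_{C^{2r}}(1+|\kappa|+|\kappa'|)^{-r},\qquad \|g_\kappa\|_{C^N}\le C_N(1+|\kappa|)^{N/2}.\tag{A.4}
$$
The first bound follows by applying the harmonic oscillator on $\mathbb R^{2d}$ to $H$ a total of $r$ times. The second follows from $|h_\kappa|\le1$ and the ladder relations. Since $H=(\chi\otimes\chi)H$, we have $H=\sum c_{\kappa\kappa'}\,g_\kappa\otimes g_{\kappa'}$. If $r>N+2d$, this series converges in $C^N$, uniformly over bounded sets of $H$ in $C^{2r}$.

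### A.2 Local Means

Define
$$u^*(\theta)=\sup\big\{|\langle u,\phi_\theta\rangle|:\ \operatorname{supp}\phi\subset B_1,\ \|\phi\|_{C^{r_0}}\le1\big\}.$$
The next lemma is a variant of the local means inequalities for Besov spaces (Bui et al., 1996).

**Lemma A.3.** *Let $A_s(x,z)$, $0<s\le1$, be continuous and smooth in $x$. Suppose that for all $\alpha$ and $r$,*
$$|\partial_x^\alpha A_s(x,z)|\le C_{\alpha,r}(1+|z|)^{-r},\qquad\Big|\partial^\alpha_x\Big(\int A_s(x,z)\,dz-1\Big)\Big|\le C_\alpha s^{1/2}.$$
*Put $F^\theta(x)=A_s(x,(x-t)/s)$. Then for every $S\ge1$,*
$$\int_{s\le S}w(\theta)u^*(\theta)^2d\theta\le C_S\int_{s\le1}w(\theta)\langle u,F^\theta\rangle^2d\theta .$$

*Proof.* Fix $\theta=(s,t)$ with $s\le S$, and put
$$|f|_r=\max_{|\alpha|\le r}\sup_xs^{|\alpha|}(1+|x-t|/s)^{n_0}|\partial^\alpha f(x)|.$$
For $s'\le s/S$, define
$$\Gamma_{s'}f(x)=\int A_{s'}(x,z)f(x-s'z)\,dz=s'^{-d}\int f(t')F^{(s',t')}(x)\,dt'.$$
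The hypotheses and the mean value theorem give
$$|\Gamma_{s'}f|_r\le C|f|_r,\qquad |(1-\Gamma_{s'})f|_r\le C(s'/s)^{1/2}|f|_{r+1}.$$
Hence $T_{s'}=(1-\Gamma_{s'})^{r_0}$ satisfies, for some $C_1$,
$$|T_{s'}f|_{r_0}\le C_1|f|_{r_0},\qquad|T_{s'}f|_0\le C_1(s'/s)^{2n_0}|f|_{r_0}.$$

Choose $L\ge2$ with $L^{n_0}\ge C_1$. Take $s_0\in(s/(LS),s/S]$ and put $s_i=L^{-i}s_0$. For $\phi$ as in the definition of $u^*$, set $f_0=\phi_\theta$ and $f_{i+1}=T_{s_i}f_i$. Then $|f_{i+1}|_0\le CC_1^iL^{-2n_0i}$, so $|f_i|_0\le C(s_i/s)^{n_0}$. Telescoping gives the uniformly convergent series
$$\phi_\theta=\sum_{i\ge0}\Gamma_{s_i}\tilde f_i,\qquad \tilde f_i=\sum_{0\le l<r_0}(1-\Gamma_{s_i})^lf_i,\qquad|\tilde f_i|_0\le C(s_i/s)^{n_0}.$$

Pair this identity with $u$, and average over $s_0$ with respect to $ds_0/s_0$. Writing $\omega=s'/(s+|t-t'|)$, we obtain
$$u^*(\theta)\le C\int_{s'\le\min(s,1)}\omega^{n_0}\,|\langle u,F^{\theta'}\rangle|\,d\theta'.$$
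We have $\int_{s'\le s}\omega^{n_0}d\theta'\le C$. Cauchy–Schwarz and (2.2) therefore give
$$w(\theta)u^*(\theta)^2\le C\int_{s'\le\min(s,1)}\omega^{n_0-b}\,w(\theta')\langle u,F^{\theta'}\rangle^2d\theta'.$$
Now integrate in $\theta$. Since $n_0-b>d$, we have $\int_{s\ge s'}\omega^{n_0-b}d\theta\le C$. ∎

Taking $A_s(x,z)=g_0(z)/\int g_0$ yields
$$\int_{s\le S}w\,(u^*)^2d\theta\le C_S\,k_w[u].\tag{A.5}$$
In particular, every member of $\mathcal C$ is dominated by a multiple of $k_w$.

There is also a discrete version. The box $\{2s\le s'\le3s,\ |t'-t|\le s\}$ has $d\theta'$-measure independent of $\theta$. On it, $w(\theta)u^*(\theta)^2\le Cw(\theta')u^*(\theta')^2$. So for any points $\theta_l$ of bounded scale whose boxes have bounded overlap,
$$\sum_lw(\theta_l)\,u^*(\theta_l)^2\le C\,k_w[u].\tag{A.6}$$

### A.3 Conditioning on Finer Scales

**Lemma A.4.** *Suppose that $k\in\mathcal S$ vanishes for large $|x-y|$ and that $k\succeq c\,k_w$ on $\mathbb R^d$. For each $N\ge m$, $k$ is a sum of positive definite $N$-layers.*

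*Proof.* Put $J=N+\lceil b\rceil+d$, and choose an integer $M\ge\max(r_0,J+2b+2d+2)$. Take a compactly supported orthonormal tensor wavelet basis of class $C^M$ with at least $M$ vanishing moments (Daubechies, 1992).

A wavelet $\psi_\lambda$ of level $j=|\lambda|\ge0$ has a location $t_\lambda\in2^{-j}\mathbb Z^d$, and is supported within $C2^{-j}$ of it. Put $w_\lambda=w_j(t_\lambda)$. Let $f$ be a centered Gaussian process with covariance $k$, and define the mean-square integrals
$$X_\lambda=w_\lambda^{-1/2}\,2^{jd/2}\int f\psi_\lambda .$$

*(i) Covariance estimates.* We have
$$|\operatorname{Cov}(f(x),X_\lambda)|\le Cw_\lambda^{1/2}(1+2^j|x-t_\lambda|)^{b-M}.\tag{A.7}$$
When $2^j|x-t_\lambda|$ is bounded, this follows from (R1), because $\psi_\lambda$ annihilates $P(x,\cdot)$. Otherwise, subtract the Taylor polynomial of $k(x,\cdot)$ of degree $M-1$ at $t_\lambda$, and use (R2), (2.2) and the finite range of $k$.

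Let $|\mu|=i\le j=|\lambda|$. Integrate (A.7) against $|\psi_\mu|$, and use $w_\lambda/w_\mu\le C2^{(i-j)a}(1+2^i|t_\lambda-t_\mu|)^b$. This gives
$$|\operatorname{Cov}(X_\mu,X_\lambda)|\le C\,2^{(i-j)(d+a/2)}(1+2^i|t_\lambda-t_\mu|)^{-J-d-2}.\tag{A.8}$$

For a finite sequence $(z_\lambda)$, let $u$ have density $\sum z_\lambda w_\lambda^{-1/2}2^{|\lambda|d/2}\psi_\lambda$. Orthonormality and (A.6), applied at the points $(C2^{-|\lambda|},t_\lambda)$, give
$$\sum z_\lambda^2=\sum w_\lambda\langle u,2^{-|\lambda|d/2}\psi_\lambda\rangle^2\le Ck[u]=C\operatorname{Var}\Big(\sum z_\lambda X_\lambda\Big).\tag{A.9}$$

*(ii) Inverting the fine-scale covariance.* Fix $l\ge0$, and let $V$ be the covariance matrix of $(X_\lambda)_{|\lambda|\ge l}$. By (A.9), $V\succeq cI$. Group the indices into blocks labelled by $\mathbf n_\lambda=\lfloor2^lt_\lambda\rfloor\in\mathbb Z^d$. Then
$$\sup_\lambda\sum_\mu|V_{\lambda\mu}|\,(1+|\mathbf n_\lambda-\mathbf n_\mu|)^{J+1}\le C\qquad\text{uniformly in }l.$$
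Indeed, in (A.8) we have $l\le i$, so $|\mathbf n_\lambda-\mathbf n_\mu|\le C(1+2^i|t_\lambda-t_\mu|)$. Summing the remaining spatial decay over level $j$ costs $C2^{(j-i)d}$, and summing it over level $i$ costs $C$. The factor $2^{(i-j)a/2}$ makes the sum over levels converge.

Let $U_\xi$ be the diagonal unitary matrix with entries $e^{\mathrm i\xi\cdot\mathbf n_\lambda}$. By the Schur test, $\xi\mapsto U_\xi VU_\xi^*$ is $C^J$ in operator norm, with bounds uniform in $l$. The formula for derivatives of an inverse gives the same conclusion for $U_\xi V^{-1}U_\xi^*$. Differentiating one block $J$ times shows that
$$\|(V^{-1})_{\mathbf n\mathbf n'}\|\le C(1+|\mathbf n-\mathbf n'|)^{-J}.$$
This is the commutator argument for localized matrices (cf. Jaffard, 1990; Krishtal et al., 2015). It applies here because $V$ contains no scale coarser than $2^{-l}$.

*(iii) Localization.* Let $\Pi_l$ be the orthogonal projection onto the closed span of $(X_\lambda)_{|\lambda|\ge l}$. The covariance of $\Pi_lf$ is
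$$k^{(l)}(x,y)=v(x)^\top V^{-1}v(y),\qquad v_\lambda(x)=\operatorname{Cov}(f(x),X_\lambda).$$
By (A.7) and (2.2),
$$|v_\lambda(x)|\le C\,2^{(l-j)a/2}\,w_l(x)^{1/2}(1+2^j|x-t_\lambda|)^{-J-d-1}.$$
So block $\mathbf n$ of $v(x)$ has norm at most $Cw_l(x)^{1/2}(1+|2^lx-\mathbf n|)^{-J}$. Since $J>d$, summing over pairs of blocks gives
$$|k^{(l)}(x,y)|\le C\sqrt{w_l(x)w_l(y)}\,(1+2^l|x-y|)^{-J}\le Cw_l(x)(1+2^l|x-y|)^{-N}.\tag{A.10}$$

*(iv) The layers.* Put $\Pi_{-1}=I$, $k^{(-1)}=k$ and $e_l=k^{(l-1)}-k^{(l)}$. The projections are nested, so $e_l$ is the covariance of $(\Pi_{l-1}-\Pi_l)f$ and is positive definite. It satisfies the last bound in (A.10), and $\sum_le_l=k$.

All wavelet coefficients of $(\Pi_{l-1}-\Pi_l)f$ at levels $l$ and above vanish. Let $E_l$ be the projection onto the scaling functions of level $l$. Since $E_jg\to g$ pointwise for continuous $g$, we get $e_l=(E_l\otimes E_l)e_l$. The kernel of $E_l$ has range $C2^{-l}$, and its derivatives of order $|\alpha|\le N$ are at most $C2^{l(d+|\alpha|)}$. The required derivative bounds for $e_l$ follow. ∎

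**Lemma A.5.** *Under the same hypotheses, for every $N\ge m$ and $\epsilon>0$ there is $\tilde k\in\mathcal C$ with $\|k-\tilde k\|_N\le\epsilon$.*

*Proof.* Write $k=\sum e_j$ with positive definite $N'$-layers, where $N'=2(N+2d+1)$. For $R\ge1$ and $R2^{-j-1}<s\le R2^{-j}$, put
$$H^\theta(x,y)=\frac{\beta(x)\beta(y)\,e_j(t+sx,t+sy)}{w(\theta)\log2}.$$
These kernels are positive definite. By (A.2),
$$\int_{s\le R}wH^\theta_\theta\,d\theta=\sum_je_j(x,y)\,\bar\Phi\Big(\frac{2^j(x-y)}R\Big),\qquad\bar\Phi(z)=\frac1{\log2}\int_{1/2}^1\Phi(z/r)\,\frac{dr}r .$$
Since $\bar\Phi(0)=1$, the derivatives of $1-\bar\Phi(2^j(x-y)/R)$ of any order $|\alpha|\ge0$ are at most $CR^{-1}2^{j|\alpha|}(1+2^j|x-y|)$. By Lemma A.1, the integral is within $C/R$ of $k$ in $\|\cdot\|_N$. Fix $R$ so that this is at most $\epsilon/2$.

The family $H^\theta$ is now bounded in $C^{N'}$. By (A.4), truncating its expansion to $|\kappa|,|\kappa'|\le L$ causes a $C^N$ error that tends to zero as $L\to\infty$, uniformly in $\theta$.

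For fixed $L$, the truncated coefficient matrices lie in a compact set of positive semidefinite matrices. Non-negative combinations of matrices $zz^\top$, with $z$ an integer vector, are dense in the positive semidefinite cone. Choose a finite net of such combinations, and round each matrix to the first nearest net point.

The rounded kernels are measurable, uniformly bounded, non-negative combinations of finitely many $\phi^i\otimes\phi^i$. They therefore define some $\tilde k\in\mathcal C$. By (A.1), the total error is at most $\epsilon$ once $L$ is large and the net is fine. ∎

### A.4 An Interior Point of the Cone

We first smooth the profile. Take a nonzero smooth $\varpi\ge0$ with compact support in $(1,2)\times B_1$, and set
$$\tilde w(s,t)=\int_{s'\le2S_0}w(\theta')\,\varpi\Big(\frac{s'}s,\frac{t'-t}s\Big)\,d\theta'.$$
Then $\tilde w$ is comparable to $w$ for $s\le S_0$ and vanishes for $s\ge2S_0$. It satisfies $|\partial^\alpha_{s,t}\tilde w|\le C_\alpha s^{-|\alpha|}w$.

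Call a smooth symmetric function $G$ supported in $B_1\times B_1$ *isotropic* if $G(Ox,Oy)=G(x,y)$ for all orthogonal matrices $O$. Put $K_G=\int\tilde w(\theta)G_\theta\,d\theta$.

**Lemma A.6.** *For isotropic $G$ and every $N\ge m$, we have $\|K_G\|_N\le C_N\|G\|_{C^m}$.*

The norm on the right does not depend on $N$. The reason is that similarities act transitively on pairs of distinct points, so further derivatives can be moved onto $\tilde w$.

*Proof.* The bound (A.1) with $N=m$ gives boundedness and (R1). It remains to prove (R2) for $0<\rho=|x-y|\le4S_0$, since $K_G$ vanishes beyond this range.

Locally write $y-x=\rho O\mathbf e_1$, where the orthogonal matrix $O$ is a smooth function of the direction of $y-x$. Finitely many such charts suffice. Differentiate $K_G$ a total of $m$ times, and then substitute $s=\rho r$ and $t=x+\rho rOz$. With $\mathbf O=\operatorname{diag}(O,O)$, isotropy gives
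$$
\nabla^mK_G(x,y)=\rho^{-m}\,\mathbf O^{\otimes m}\iint\tilde w(\rho r,\,x+\rho rOz)\,(\nabla^mG)(-z,\ r^{-1}\mathbf e_1-z)\,r^{-m-1}dz\,dr .
$$
The factor involving $G$ no longer depends on $(x,y)$. It is supported in $|z|\le1$, $r\ge\frac12$.

On this support, the $(x,y)$-derivatives of $s$ and $t$ of order $|\alpha|\ge1$ are $O(s\rho^{-|\alpha|})$. The chain rule gives
$$|\partial^\alpha_{x,y}\tilde w(\rho r,x+\rho rOz)|\le C_\alpha\,\rho^{-|\alpha|}\,r^b\,w(\rho,x).$$
Each derivative of the prefactor also costs $C/\rho$. Since $\int_{1/2}^\infty r^{b-m-1}dr<\infty$, (R2) follows at every order. ∎

**Lemma A.7.** *Let $N_1=2(m+2d+1)$. There is $k_*\in\mathcal C$ such that, for every $e\in\mathcal S$ with $\|e\|_{N_1}\le1$, some member of $\mathcal C$ is $\equiv k_*+e$.*

*Proof.* *(i) Domination of a bounded set.* Let $\mathbf A=(A_N)_{N\ge m}$ be a sequence of non-negative numbers. We construct an isotropic $G=G_{\mathbf A}$ with three properties:

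- $K_G\in\mathcal C$;
- $\|G\|_{C^m}\le CA_{N_1}$;
- if $\|e\|_N\le A_N$ for all $N$, then $e+K_G$ is $\equiv$ a member of $\mathcal C$.

Take such an $e$. By Lemma A.2, after rescaling $H^\theta$ by $w/\tilde w$, we have $e\equiv\int\tilde wH^\theta_\theta\,d\theta$, with $H^\theta=0$ for $s>S_0$. By (A.4), the coefficients of $H^\theta$ satisfy
$$\sum_{\kappa'}|c_{\kappa\kappa'}(\theta)|\le\gamma_{|\kappa|},\qquad\gamma_l=\inf_{r\in\mathbb N,\ r\ge m+d}C_r'A_{2r}(1+l)^{d-r},$$
for constants $C_r'$ independent of $e$ and $\mathbf A$.

Put $G=\sum_\kappa\gamma_{|\kappa|}\,g_\kappa\otimes g_\kappa$. The sequence $\gamma_l$ decays faster than every power, so $G$ is smooth and $K_G\in\mathcal C$. The choice $r=N_1/2$ gives the $C^m$ bound. Each sum $\sum_{|\kappa|=l}h_\kappa\otimes h_\kappa$ is the kernel of a spectral projection of $-\Delta+|x|^2$, and $\chi$ is radial, so $G$ is isotropic.

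Summing over unordered pairs of distinct indices, we have
$$
H^\theta+G=\sum_{\{\kappa,\kappa'\}}|c_{\kappa\kappa'}|\big(g_\kappa+\operatorname{sgn}(c_{\kappa\kappa'})g_{\kappa'}\big)^{\otimes2}+\sum_\kappa\Big(\gamma_{|\kappa|}+c_{\kappa\kappa}-\sum_{\kappa'\ne\kappa}|c_{\kappa\kappa'}|\Big)g_\kappa^{\otimes2}.
$$
All the shapes belong to the dictionary. The coefficients are non-negative and rapidly decreasing, uniformly in $\theta$. Multiplied by the bounded function $\tilde w/w$, they are admissible. This proves the third property.

*(ii) Removing the dependence on higher norms.* Let $e\in\mathcal S$ satisfy $\|e\|_{N_1}\le1$. Apply (i) with $A_N=\|e\|_N$, and call the result $G_1$. Then $\|G_1\|_{C^m}\le C$.

By Lemma A.6, $\|K_{G_1}\|_N\le A_N^*$ for all $N$, where the sequence $\mathbf A^*$ does not depend on $e$. Define $k_*=K_{G_{\mathbf A^*}}$, and apply (i) again, this time to $-K_{G_1}$. Both terms on the right of
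$$k_*+e=(e+K_{G_1})+(k_*-K_{G_1})$$
are then $\equiv$ members of $\mathcal C$. ∎

### A.5 Completion of the Proofs

*Proof of Theorem 4.1.* By Lemma A.1, members of $\mathcal C$ belong to $\mathcal S$ and are regular. A lower bound on $p_0$ gives coercivity. So statement 2 implies statement 1.

Conversely, let $k$ be regular and coercive. Choose $\zeta\in C_c^\infty$ equal to $1$ on $\mathcal M$. By (A.5), $k_*\preceq Ck_w$. Hence for some $\epsilon>0$ we have $k\succeq\epsilon k_*+2\epsilon k_w$ on $\operatorname{supp}\zeta$. The kernel
$$k'=(\zeta\otimes\zeta)(k-\epsilon k_*-2\epsilon k_w)+\epsilon k_w$$
belongs to $\mathcal S$, has finite range, and dominates $\epsilon k_w$ on $\mathbb R^d$.

Lemma A.5 gives $\tilde k\in\mathcal C$ such that $e=k'-\tilde k\in\mathcal S$ has $\|e\|_{N_1}\le\epsilon$. On $\mathcal M\times\mathcal M$,
$$k=\tilde k+(\epsilon k_*+e)+\epsilon k_w .$$
By Lemma A.7, the middle term agrees there with a member of $\mathcal C$. The last term gives $p_0\ge\epsilon$ on $\{s\le1\}$. This proves statement 2.

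For the final assertion, $k+\epsilon k_w$ is regular and coercive whenever $k$ is regular and positive definite. The converse follows by letting $\epsilon\to0$. ∎

*Proof of Corollary 4.2.* Let $I_i=(2^{-i-1},2^{-i})$. Choose nonzero $\varrho_i\in C_c^\infty(I_i)$ with zero mean and $\|\phi^i\otimes\varrho_i\|_{C^i}\le2^{-i}$. Then $\Psi(x,z)=\sum_i\phi^i(x)\varrho_i(z)$ is smooth, is compactly supported and has zero mean. Rescale all the $\varrho_i$ by a common factor so that $\|\Psi\|_2=1$.

For a shift $(t,t')\in\mathbb R^d\times\mathbb R$, put
$$p(s,t,t')=\sum_i1_{I_i}(-t'/s)\,\frac{p_i(s,t)\,w(s,t)}{s\,\|\varrho_i\|_2^2}.$$
The intervals $I_i$ are disjoint, so integrating in $t'$ gives (3.1). ∎

*Proof of Corollary 4.3.* If $k$ is regular, split (3.1) into the ranges $s>\frac12$ and $2^{-j-1}<s\le2^{-j}$, $j\ge1$. Conversely, the kernels $(\zeta\otimes\zeta)k_j$ are $N$-layers for every $N$, so Lemma A.1 applies. ∎

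## B Proof of Theorem 4.4

Identify $u\in\mathbb R^n$ with the measure $\sum_lu_l\delta_{x_l}$. Coercivity gives $k_w[u]\le Cu^\top Ku$. Let $K_\Omega=\mathbb E\,ZZ^\top$, which is the Gram matrix of (3.1) restricted to $\Omega$.

On $\Omega$ we have $w\ge\tau/n$, so $(\tau/Cn)^{1/a}\le s\le S$. This range of scales has $ds/s$-measure at most $C\ell$. In particular, $|\Omega|<\infty$.

**(i) Truncation.** Let $n'(\theta)$ count the inputs within distance $s$ of $t$. By Cauchy–Schwarz and admissibility,
$$0\le u^\top(K-K_\Omega)u\le C\sum_lu_l^2\int_{\Theta_l}w(\theta)n'(\theta)\,d\theta,\qquad\Theta_l=\{\theta\notin\Omega:\ |t-x_l|\le s\le S\}.$$
Take $\theta,\theta'\in\Theta_l$ with $s'\le s$. The ball of radius $s'$ about $t'$ lies in the ball of radius $3s$ about $t$. Hence
$$w(\theta')n'(\theta')\le C(s'/s)^a\,w(\theta)n(\theta)\le C(s'/s)^a\tau .$$
So the integral over $\Theta_l\cap\{s'\le s\}$ is at most $C\tau$. Letting $s$ approach its supremum on $\Theta_l$ gives $0\preceq K-K_\Omega\preceq C\tau I$. Choose $c_0$ so that $C\tau\le\epsilon\sigma^2/2$.

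**(ii) Concentration.** Let $W=(K+\sigma^2I)^{-1/2}$, and let $z$ be a column of $Z$. Applying (A.6) at a single point gives
$$(u^\top z)^2\le\frac{|\Omega|}D\,\frac{\bar p_i\|\phi^i\|^2_{C^{r_0}}}{\pi_i}\,w(\theta)u^*(\theta)^2\le\frac Cq\,u^\top Ku .$$
The $D$ independent matrices $Y=Wzz^\top W$ therefore satisfy $0\preceq Y\preceq(C/q)I$. Their expectations sum to $WK_\Omega W\preceq I$, so their variances sum to at most $(C/q)I$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $n\times n$ summands of norm at most $L$, whose variances sum to a matrix of norm at most $v$, the sum has norm at least $\eta$ with probability at most $2n\exp\big(-\eta^2/(2v+2L\eta/3)\big)$. This gives
$$\Pr\big(\|W(ZZ^\top-K_\Omega)W\|\ge\epsilon/2\big)\le2n\,e^{-cq\epsilon^2}\le\delta$$
for large $C_0$. Together with (i), this proves (a).

**(iii) Sparsity.** A feature can be nonzero at $x$ only if $|t-x|\le s$. This part of $\Omega$ has measure at most $C\ell$. The expected number of nonzero features is thus at most $Cq\ell+1$, which proves (b).

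**(iv) Number of features.** Fix $s$, and take a maximal $13s$-separated set $t_1,\dots,t_J$ in $\{t:(s,t)\in\Omega\}$. This slice has volume at most $CJs^d$. The vectors
$$v_j=w(s,t_j)^{1/2}\Big(\chi\Big(\frac{x_l-t_j}{6s}\Big)\Big)_{l\le n}$$
have disjoint supports and squared norms at least $\tau$.

By (A.6) at the points $(6s,t_j)$, we have $\sum_jv_jv_j^\top\preceq CK$. Hence $J\le\operatorname{rank}_{\tau/C}(K)$. Integrating over $s$ gives $|\Omega|\le C\ell\operatorname{rank}_{\tau/C}(K)$, which proves (c). ∎

## C Proof of Proposition 4.5

**(a)** Take a nonzero $\zeta\in C_c^\infty$ supported in the ball. For $\alpha\in[\frac14,\frac12)$ and $j=1,2$, put
$$Q_j(g)=\int|\xi_j|^{2\alpha}|\widehat{\zeta g}(\xi)|^2d\xi ,$$
with the unitary Fourier transform. For a positive definite kernel $k$, put $Q_j(k)=\mathbb E\,Q_j(f)$, where $f$ is a centered process with covariance $k$. This quantity is additive in $k$ and monotone for $\succeq$.

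For $s\ge1$, $Q_j(\psi^i_{s,t})$ is bounded. For $s\le1$, the function $(\zeta(t+s\,\cdot)-\zeta(t))\psi^i$ has $H^1$ norm $O(s)$, so
$$Q_j(\psi^i_{s,t})^{1/2}=s^{-\alpha}|\zeta(t)|\,\big\||\xi_j|^\alpha\widehat{\psi^i}\big\|_2+O(1).$$
It follows that $Q_1(\psi^i_{s,t})\le C_1Q_2(\psi^i_{s,t})+O(1)$, uniformly in $s$, $t$ and $\alpha$. Here $C_1$ depends only on the functions $\psi^i$. Since the measures are finite, the assumed comparison gives
$$Q_1(k)\le\Lambda^2C_1Q_2(k)+O(1).$$

Take $A=\operatorname{diag}(L,1,\dots,1)$. The $j$th marginal of the spectral measure of $k$ is Cauchy with scale $A_{jj}$. Multiplication by $\zeta$ convolves the spectral measure with $|\hat\zeta|^2$. Since $|\cdot|^{2\alpha}$ is subadditive,
$$Q_j(k)=\|\zeta\|_2^2\,\frac{A_{jj}^{2\alpha}}{\cos(\pi\alpha)}+O(1).$$
Letting $\alpha\uparrow\frac12$ gives $L\le\Lambda^2C_1$. Any larger $L$ proves the claim.

**(b)** Take $w=\min(s,1)$ and
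$$k(x,y)=\sum_{j\ge0}2^{-j}e^{-4^j(|x|^2+|y|^2)}.$$
This kernel is positive definite, and it is regular by Lemma A.1. Suppose that it has the form (3.1) on $B_1$.

We have $k[\delta_x-\delta_{-x}]=0$ for all $x$. So almost every feature with positive density is even on $B_1$. If $s\le\frac14$ and $|t|\le\frac12$, the feature is supported in $B_1$, and so $\phi^i$ is symmetric about $-t/s$. A nonzero compactly supported function has at most one center of symmetry. Hence every $p_i$ vanishes almost everywhere on this parameter set.

Only scales $s>\frac14$ then contribute near the origin, so $k$ is smooth there. But $k(\cdot,0)$ is even and satisfies $k(0,0)-k(x,0)\ge c|x|$ for small $x$, which is a contradiction.

**(c)** Take $w=\min(s,1)$. Define $k$ by (3.1) with $p_0=2+\cos(2^jt_1)$ for $2^{-j-1}<s\le2^{-j}$, $j\ge0$, and with all other densities zero. By Theorem 4.1 it is regular and coercive. Since $g_0$ is even, non-negative and supported in $B_1$,
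$$\int k(x,y)\,dy=c_1+c_2\sum_{j\ge0}2^{-j(d+1)}\cos(2^jx_1),\qquad c_2>0 .$$
A cosine series with positive coefficients is smooth at the origin only if all its frequency moments are finite. So this function is not smooth there.

Now suppose that $k$ has a representation by shapes with zero mean. For $|x|<\frac14$, the scales $s<\frac18$ contribute nothing to $\int k(x,y)\chi(y)\,dy$, so this integral is smooth. The integral $\int k(x,y)(1-\chi(y))\,dy$ is also smooth there, because $k$ has finite range and is smooth off the diagonal. This is a contradiction. ∎

## D Proof of Proposition 5.1

**(a)** We use the formula
$$r^\nu\mathrm K_\nu(r)=2^\nu\int_0^\infty s^{2\nu}e^{-s^2-r^2/(4s^2)}\,\frac{ds}s .$$
The range $s>\frac12$ contributes a smooth kernel. For $s\le\frac12$, we have $s^{\nu(x)+\nu(y)}\le s^{2\nu(x)}e^{C|x-y|/s}$. Each derivative of the integrand costs at most $s^{-1}$ times a polynomial in $|x-y|/s$. The Gaussian factor absorbs the polynomial and exponential terms. So the dyadic ranges of $s$ give $N$-layers for every $N$, and $k$ is regular.

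Let $\mathsf n_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and put $\tilde v=(4\pi)^{d/4}2^{\nu/2}v$. The convolution formula for Gaussians gives
$$k=\int e^{-s^2}\,\tilde v(t)^2s^{2\nu(t)}\,F^\theta\otimes F^\theta\,d\theta,\qquad F^\theta(x)=A_s\big(x,(x-t)/s\big),$$
where
$$A_s(x,z)=e^{E}\,\mathsf n_{\Sigma(x)}(z),\qquad E=\log\frac{\tilde v(x)}{\tilde v(x-sz)}+\big(\nu(x)-\nu(x-sz)\big)\log s .$$
For $s\le1$ and every $\alpha$, we have $|\partial_x^\alpha E|\le C_\alpha s^{1/2}|z|$. So Lemma A.3 applies and gives $k\succeq c\,k_w$.

**(b)** Insert a dyadic partition of unity in $\xi$ and integrate by parts. The symmetrized real parts of the pieces are $N$-layers for the profile $\min(s,1)^{2\nu}$, for every $N$. Coercivity is the stated hypothesis.

**(c)** For a sum, add the representations from Theorem 4.1, and use the average of the profiles.

For a warp, use the profile $w^T(s,t)=w(s,Tt)$. Composing the kernels of Corollary 4.3 with $T$ gives layers for $w^T$, which proves regularity.

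For coercivity, $(g_0)_\theta\circ T^{-1}$ is a bounded multiple of a test function in the definition of $u^*$ at the point $(Cs,Tt)$. Let $T_*u$ be the image measure of $u$. A change of variables and (A.5) give
$$k_{w^T}[u]\le C\,k_w[T_*u]\le C\,k[T_*u]$$
for $u$ supported in any fixed bounded set. The right side is a multiple of the quadratic form of the warped kernel at $u$. ∎
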